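# Total Variation Convergence of Moment-Based Approximations for the Variance of a Dirichlet Process with Bounded Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of the variance of a Dirichlet process can be approximated from its moments by Jacobi expansions, by maximum entropy and by Lindsay's gamma mixtures. We ask which of these procedures recover its density, when the parameter is non-degenerate and has bounded support. Jacobi expansions with explicitly given weights and maximum entropy estimates converge in total variation for every such parameter. We give algebraic rates in terms of the total mass and the two heaviest atoms (for Jacobi expansions, two-point parameters excepted), and classes of parameters for which the exponents are exact. Lindsay's mixtures become asymptotically singular to their target, provided the parameter has mass $\exp(-o(1/\varepsilon))$ within distance $\varepsilon$ of each end of its support.

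**Mathematics Subject Classification:** 62E17, 60E10, 62F15, 41A25

**Keywords:** Dirichlet variance, Jacobi polynomials, Maximum entropy, Gamma mixtures, Total variation

## 1 Introduction

Let $P_\alpha$ be a Dirichlet process with parameter $\alpha$, mean $\Gamma_\alpha$ and variance $V_\alpha$. Epifani, Guglielmi and Melilli [10] approximate the law of $V_\alpha$ from finitely many moments by orthonormal polynomials, by maximum entropy and by the gamma mixtures of [13], and they compare the three procedures numerically. Each procedure returns a candidate for the density of $V_\alpha$. We ask which of these candidates converge to that density.

The question matters in Bayesian inference, since highest density regions and plots of a posterior are not controlled by convergence of distribution functions. It is not settled by the general theory. The polynomial method needs a weighted $L^2$ condition, and the convergence theorem for maximum entropy [3] needs finite entropy. Both are left as assumptions in [10], because the density is unknown. The rates of Barron and Sheu [2] require a bounded and smooth log-density, which fails in both bounded examples of [10]. For gamma mixtures, the matching of moments gives only convergence in distribution.

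The law of $V_\alpha$ has mostly been studied through exact representations. Its moments and its relation with $\Gamma_\alpha$ are found in [5] and [9]; see also [11] and [14]. Explicit densities for sums of a few unit masses appear, in the language of quantum observables, in [16]. The closest recent work is by Dolera and Favaro [8]. Under conditions on the base measure, they obtain inversion formulas for the distribution function when the total mass exceeds $1/2$, and for the density when it exceeds $3/2$. Our question calls for integral estimates of the density that hold up to both ends of its support, whatever the total mass and the atoms.

We assume throughout that $\alpha$ is non-degenerate and has bounded support. Let $\kappa$ be the mass of $\alpha$ outside its heaviest atom, and $\delta$ the mass outside its two heaviest atoms. The answer is as follows.

- The Jacobi expansion with weight $v^b(1-v)^a$ converges in total variation whenever $-1<a<0$ and $-1<b<2\kappa-1$. If $\delta>0$, one may take $a=0$, and the weighted $L^2$ error with $n$ moments is $O(n^{-\beta})$ for all $\beta<\min\{\delta,2\kappa-1-b\}$. Under a condition on the two heaviest atoms, the exponent cannot exceed $\delta$.
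- The entropy of $V_\alpha$ is always finite. The maximum entropy estimate has relative entropy error $O(n^{-\beta})$ for all $\beta<\min\{2,2\kappa,\delta+1/2\}$. The exponent is exact when $\alpha$ has an atom and $2\kappa\le\delta+1/2$.
- The total variation distance between Lindsay's mixture and the law of $V_\alpha$ tends to **one**, provided $\alpha$ has mass $\exp(-o(1/\varepsilon))$ within $\varepsilon$ of each end of its support. With $p$ components, the uniform error of the distribution function is then at least $(1-o(1))/(2p)$, however smooth the target is.

Section 2 collects the known identities that we use. Section 3 contains the estimates on the density. Sections 4, 5 and 6 treat the three procedures, Section 7 gives examples, and Section 8 states what is left open.

## 2 Background on the Dirichlet mean and variance

Let $c=\alpha(\mathbb R)$. After an affine change of variable, the convex hull of the support of $\alpha$ is $[-1,1]$. Then $V=V_\alpha$ is absolutely continuous with support $[0,1]$; see [10], Section 3. We write $f$ and $F$ for its density and distribution function. Let $m_1\ge m_2$ be the masses of the two heaviest atoms of $\alpha$, a missing atom having mass $0$, and put
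$$m=m_1+m_2,\qquad \kappa=c-m_1>0,\qquad \delta=c-m\ge0 .$$
Thus $\delta=0$ only for two-point parameters. The letter $C$ denotes positive constants, which may depend on $\alpha$ and on fixed exponents. Fourier transforms are $\hat g(\tau)=\int e^{-i\tau u}g(u)\,du$.

Let $X,Y$ be independent copies of $\Gamma_\alpha$, with characteristic function $\varphi$. Cifarelli and Melilli ([5]; formula (4) in [10]) proved that
$$\mathsf E(V^n)=\frac{n!\,\Gamma(c+n)}{(2n)!\,\Gamma(c)}\,\mathsf E(X-Y)^{2n}.$$
Summing power series gives $\mathsf E e^{-hV}=\mathsf E|\varphi(\sqrt{hG})|^2$ for $h>0$, where $G\sim gamma(c,1)$. Integration against $h^{s-1}dh$ then gives the Mellin form of the stochastic equation of [9]:
$$\mathsf E(V^{-s})=\frac{2\,\Gamma(c-s)}{\Gamma(c)\Gamma(s)}\int_0^\infty t^{2s-1}|\varphi(t)|^2dt. \tag{1}$$
This holds for real $0<s<c$, both sides being possibly infinite. It holds for complex $s$ with $0<\operatorname{Re}s<c$ when both sides are finite at $\operatorname{Re}s$.

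The Cifarelli–Regazzini identity ([6], [11]) states that, for $\operatorname{Im}z>0$,
$$\Phi(z):=\exp\Big(-\int\log(-i(z-\xi))\,\alpha(d\xi)\Big)=\mathsf E\big(-i(z-\Gamma_\alpha)\big)^{-c}.$$
The transform $|\Phi|^2$ is also a starting point of [8]. The right-hand side equals $\Gamma(c)^{-1}\int_0^\infty t^{c-1}\overline{\varphi(t)}e^{itz}dt$. Define, for $\operatorname{Im}\zeta>0$,
$$A(\zeta)=\int_0^\infty t^{2c}|\varphi(t)|^2e^{it\zeta}dt=\Gamma(2c+1)\,\mathsf E\big(-i(\zeta+X-Y)\big)^{-2c-1}. \tag{2}$$
Parseval's formula yields
$$A(r+2iy)=\frac{\Gamma(c)^2}{2\pi}\int_{\mathbb R}\Phi'(x+r+iy)\,\overline{\Phi'(x+iy)}\,dx. \tag{3}$$
Finally, with $S(z)=\int|z-\xi|^{-1}\alpha(d\xi)$, differentiation and Minkowski's inequality give
$$|\Phi'|\le|\Phi|\,S,\qquad \int_{\mathbb R}S(x+iy)^2dx\le \pi c^2/y. \tag{4}$$

## 3 Some new results on the density of $V_\alpha$

**Lemma 3.1** *Let $\varepsilon>0$. For all real $x$ and $0<y\le1$,*
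$$|\Phi(x+iy)|\le Cy^{-m_1-\varepsilon}. \tag{5}$$
*This holds for any finite measure with bounded support, $m_1$ being the mass of its heaviest atom. If moreover $2y\le r\le4$, then*
$$|\Phi(x+iy)\Phi(x+r+iy)|\le Cr^{-2m_1-2\varepsilon}(r/y)^{m+\varepsilon}. \tag{6}$$

**Proof.** Put $N(x,t)=\alpha([x-t,x+t])$. Since $|x+iy-\xi|\ge\max\{y,|x-\xi|\}$,
$$\log|\Phi(x+iy)|\le\int_y^1N(x,t)\,\frac{dt}t .$$
Remove the finitely many atoms of mass at least $\varepsilon/2$. By compactness there is $\eta\in(0,1)$ such that every interval of length at most $2\eta$ contains at most one removed atom and has remaining mass at most $\varepsilon/2$. Hence $N(x,t)\le m_1+\varepsilon$ for $t\le\eta$, which gives (5).

For $t<r/2$ the intervals centred at $x$ and $x+r$ are disjoint, so
$$N(x,t)+N(x+r,t)\le(m+\varepsilon)1_{\{t<r/2\}}+(2m_1+2\varepsilon)1_{\{t\ge r/2\}}+2c\,1_{\{t>\eta\}}.$$
Integration gives (6). □

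**Lemma 3.2** *We have $\mathsf E(V^{-\sigma})<\infty$ for $0<\sigma<\kappa$, and $\mathsf E(V^{-\kappa})=\infty$. If $m_1>0$, then $f(v)\ge C^{-1}v^{\kappa-1}$ a.e. on some interval $(0,v_1)$.*

**Proof.** By (3)–(5), $A(2iy)\le Cy^{-2m_1-1-2\varepsilon}$. Taking $y=1/T$ gives
$$\int_T^{2T}t^{2\sigma-1}|\varphi(t)|^2dt\le CT^{2(\sigma-\kappa+\varepsilon)},\qquad T\ge1.$$
The first claim follows from (1). If $m_1=0$, then $\kappa=c$, and the second claim follows by letting $s\uparrow c$ in (1).

If $m_1=\alpha\{x_1\}>0$, write $P_\alpha=(1-B)\delta_{x_1}+BP'$. Here $B\sim beta(\kappa,m_1)$ is independent of the Dirichlet process $P'$ with parameter $\alpha-m_1\delta_{x_1}$. Then $V=B\Lambda_2-B^2\Lambda_1^2$, where $\Lambda_l=\int(x-x_1)^lP'(dx)$ and $\Lambda_1^2\le\Lambda_2\le4$.

Choose $\ell>0$ with $\mathsf P(\Lambda_2\ge\ell)>0$. On this event $V$ is an increasing function of $B\in[0,1/2]$, with derivative at most $4$ and $B\ell/2\le V\le4B$. A change of variable gives $f(v)\ge C^{-1}v^{\kappa-1}$ for $v<\ell/4$. This also implies $\mathsf E(V^{-\kappa})=\infty$. □

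We now pass to the logarithmic scale. Fix $0<\sigma<\kappa$ and, for $0<\theta\le1/2$, put
$$W(u)=e^{(1-\sigma)u}f(e^u),\qquad k_\theta(u)=e^{(c+1/2-\sigma)u}A(2e^{u/2+i\theta}).$$
The function $W$ is integrable and vanishes for $u>0$, and $\hat W(\tau)=\mathsf E(V^{-\sigma-i\tau})$.

**Lemma 3.3** *For every $\varepsilon>0$, $\|k_\theta\|_1\le C\theta^{-m-\varepsilon}$. Moreover $\hat k_\theta=M_\theta\hat W$, where $\int_{-\infty}^2|M_\theta|\le C$ and, for $T\ge2$, $T/2\le\tau\le2T$ and $l=0,1,\dots$,*
$$|M_\theta^{(l)}(\tau)|\le C_lT^{c+1/2-l}e^{-\theta T/2},\qquad |(1/M_{1/T})^{(l)}(\tau)|\le C_lT^{-c-1/2-l}. \tag{7}$$

**Proof.** We have $\|k_\theta\|_1=2\int_0^\infty\rho^{2c-2\sigma}|A(2\rho e^{i\theta})|\,d\rho$. Since $|X-Y|\le2$, the range $\rho\ge2$ contributes $O(1)$ by (2).

For $\rho\le2$, put $r=2\rho\cos\theta$ and $y=\rho\sin\theta$, and take $0<\varepsilon<\min\{1,2(\kappa-\sigma)/3\}$. We use $|x+iy|\ge y^{\varepsilon/2}|x|^{1-\varepsilon/2}$ and $\int|x(x+d)|^{\varepsilon/2-1}dx=C|d|^{\varepsilon-1}$ to get
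$$\int S(x+iy)S(x+r+iy)\,dx\le Cy^{-\varepsilon}\iint|r+\xi-\xi'|^{\varepsilon-1}\alpha(d\xi)\alpha(d\xi').$$
By (3), (4) and (6), the range $\rho\le2$ contributes at most
$$C\theta^{-m-2\varepsilon}\sup_d\int_0^4r^{2\kappa-2\sigma-3\varepsilon}|r-d|^{\varepsilon-1}dr\le C\theta^{-m-2\varepsilon}.$$
This proves the first claim.

Let $s=\sigma+i\tau$. Fubini's theorem applies by (1) and Lemma 3.2, and gives
$$\hat k_\theta(\tau)=2^{2s-2c}\,\Gamma(2c+1-2s)\,e^{i(\pi/2-\theta)(2c+1-2s)}\int_0^\infty t^{2s-1}|\varphi(t)|^2dt.$$
By (1) and the duplication formula, $\hat k_\theta=M_\theta\hat W$ with
$$M_\theta(\tau)=\frac{\Gamma(c)}{2\sqrt\pi}\,(c-s)\,\Gamma(s)\,\Gamma(c+\tfrac12-s)\,e^{i(\pi/2-\theta)(2c+1-2s)}.$$
This decays exponentially as $\tau\to-\infty$, uniformly in $\theta$. By the reflection formula it is a non-zero constant times
$$\frac{c-s}{1-e^{2\pi is}}\,\frac{\Gamma(c+\frac12-s)}{\Gamma(1-s)}\,e^{-i\theta(2c+1-2s)}.$$
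Consider the complex rectangle $T/4\le\operatorname{Re}\tau\le4T$, $|\operatorname{Im}\tau|\le T/8$. There $M_\theta$ is holomorphic and zero-free, and Stirling's formula gives $|M_\theta(\tau)|\asymp T^{c+1/2}e^{-2\theta\operatorname{Re}\tau}$. Cauchy's estimates give (7). □

Let $\psi_0$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\psi(\tau)=\psi_0(\tau)-\psi_0(2\tau)$. The Littlewood–Paley decomposition $W=\sum_{j\ge0}W_j$, convergent in $L^1$, is defined by $\hat W_0=\psi_0\hat W$ and $\hat W_j=\psi(2^{-j}\cdot)\hat W$ for $j\ge1$.

**Theorem 3.4** *Let $0<\sigma<\kappa$, $1\le q\le\infty$ and $\beta<\delta-\frac12+\frac1q$. Then $\|W_j\|_q\le C2^{-j\beta}$ for all $j$. In particular $W\in L^q$ when $1-\frac1q<\delta+\frac12$, and $f\in L^q(0,1)$ for some $q>1$.*

**Proof.** The term $W_0$ belongs to every $L^q$. For $j\ge1$ put $T=2^j$ and $\hat K_j(\tau)=1_{\{\tau>0\}}\psi(\tau/T)/M_{1/T}(\tau)$. Then $W_j=2\operatorname{Re}(K_j*k_{1/T})$. By (7) and two integrations by parts,
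$$|K_j(u)|\le CT^{1/2-c}(1+T|u|)^{-2}.$$
Hence
$$\|W_j\|_q\le2\|K_j\|_q\|k_{1/T}\|_1\le CT^{1/2-c-1/q+m+\varepsilon},$$
which is the required bound. Finally, $\int_0^1f^q=\int_{-\infty}^0e^{(1+q(\sigma-1))u}W^q\,du$ is finite for $q$ close to $1$. □

Sections 4 and 5 use the theorem in the following form, an estimate of a weighted $K$-functional in the spirit of [7].

**Corollary 3.5** *Let $q\in\{1,2\}$, let $l\ge\gamma>0$ with $l$ an integer, and let $0<\beta<\min\{\gamma,\delta-\frac12+\frac1q\}$. For every $0<h\le1$ there is a smooth function $Z$, vanishing near $-\infty$, such that, with norms in $L^q(-\infty,0)$,*
$$\|e^{\gamma u/2}(W-Z)\|+h^l\sum_{i=0}^l\|e^{(\gamma-l)u/2}Z^{(i)}\|\le Ch^\beta. \tag{8}$$

**Proof.** Let $\omega$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put
$$Z(u)=\sum_{2^jh\le1}\omega\big(u-2\log(2^jh)\big)W_j(u).$$
Bernstein's inequality gives $\|W_j^{(i)}\|_q\le C2^{ij}\|W_j\|_q$. So an index with $2^jh\le1$ contributes at most $C(2^jh)^\gamma2^{-j\beta}$ to each term of (8). Every other index contributes at most $C2^{-j\beta}$, and only to the first term. Both geometric sums are $O(h^\beta)$. □

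For a converse we need the following condition.

**(U)** *$m_2>0$ and, for some $r_0\in(0,2)$, exactly one $x$ satisfies $\alpha\{x\}+\alpha\{x+r_0\}=m$.*

It holds if the two heaviest atoms are uniquely determined and are not the pair $\pm1$. It also holds if $m_1=m_2>0$ and the leftmost and rightmost atoms of that mass are not the pair $\pm1$.

**Proposition 3.6** *Assume (U). Let $\chi$ be smooth, compactly supported and equal to $1$ near $u_0=2\log(r_0/2)$. Then there is no $\beta>\delta$ for which*
$$\int_{|\tau|\ge T}|\widehat{\chi W}(\tau)|^2d\tau=O(T^{-2\beta}),\qquad T\to\infty. \tag{9}$$

**Proof.** *Step 1.* We show that $|k_\theta(u_0)|\ge C^{-1}\theta^{-1-m}$ for small $\theta$. Let $x_1$ and $x_2=x_1+r_0$ be the atoms in (U), with masses $c_1,c_2>0$. Write $r_0e^{i\theta}=r+2iy$, so that $y\asymp\theta$ and $r-r_0=o(y)$. Put
$$N_y=y^{-1}\Phi(x_2+iy)\overline{\Phi(x_1+iy)}.$$
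The definition of $\Phi$ gives $|N_y|\ge C^{-1}y^{-1-m}$. Choose $\eta>0$ with $\alpha\{\xi:0<|\xi-x_l|<2\eta\}\le c_l/2$ for $l=1,2$. We split the integral in (3) into three ranges, using a large constant $K$.

First, $\Phi(x_l+yz)/\Phi(x_l+iy)\to(-iz)^{-c_l}$ locally uniformly in the upper half-plane. Indeed, its logarithmic derivative tends to $-c_l/z$ by dominated convergence. So the integral over $|x-x_1|\le Ky$, divided by $N_y$, has a limit $I_K$ as $y\to0$. By Parseval's formula,
$$\lim_{K\to\infty}I_K=\frac{2\pi}{\Gamma(c_1)\Gamma(c_2)}\int_0^\infty t^me^{-2t}dt>0.$$

Replacing $r$ by $r_0$ changes $|\Phi(x+r+iy)|$ by a bounded factor. By (4), the integral over any other range is therefore at most $C/y$ times the supremum of $|\Phi(x+iy)\Phi(x+r_0+iy)|$ on that range.

Second, let $y\le d=|x-x_l|\le\eta$. The ratio $|x_l+iy-\xi|/|x+iy-\xi|$ is at most $y/d$ for $\xi=x_l$, at most $2d/y$ for every $\xi$, and at most $2$ for $|\xi-x_l|\ge2\eta$. Hence
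$$|\Phi(x+iy)|\le2^c(y/d)^{c_l/2}|\Phi(x_l+iy)|.$$
So the range $Ky<|x-x_1|\le\eta$ contributes at most $CK^{-m/2}|N_y|$.

Third, by (U) the heaviest atom of $\alpha+\alpha(\cdot+r_0)-m\delta_{x_1}$ has mass $m'<m$. Applying (5) to this measure shows that the range $|x-x_1|>\eta$ contributes $O(y^{-1-m'-\varepsilon})=o(|N_y|)$. Taking $K$ large completes the step.

*Step 2.* Suppose that (9) holds; we may assume $\delta<\beta<c+1$. By Fourier inversion,
$$2\pi k_\theta(u_0)=O(1)+\sum_{T=2,4,8,\dots}\int_0^\infty\psi(\tau/T)M_\theta(\tau)\hat W(\tau)e^{i\tau u_0}d\tau .$$
Write $W=\chi W+(1-\chi)W$. By (7), (9) and the Cauchy–Schwarz inequality, the first part contributes at most $CT^{c+1-\beta}e^{-\theta T/2}$ to the term of index $T$. The second part is integrable and vanishes near $u_0$. Repeated integration by parts with (7) shows that it contributes $O(1/T)$. Thus $|k_\theta(u_0)|\le C\theta^{-(c+1-\beta)}$. Since $c+1-\beta<1+m$, this contradicts Step 1. □

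## 4 Convergence of the approximations: expansion in orthonormal polynomials

For $a,b>-1$, let $J_k$ be the orthonormal polynomials on $(0,1)$ for the weight $w_{a,b}(v)=v^b(1-v)^a$. The approximation of [10], Section 4, and its error are
$$f_n=w_{a,b}\sum_{k=0}^n\mathsf E(J_k(V))J_k,\qquad e_n=\Big(\int_0^1\frac{(f-f_n)^2}{w_{a,b}}\Big)^{1/2}.$$
The assumption made there is
$$\int_0^1f^2/w_{a,b}<\infty. \tag{10}$$
It implies $e_n\to0$, and $\|f-f_n\|_1\le Ce_n$ by the Cauchy–Schwarz inequality.

**Theorem 4.1**

*(i) Let $-1<b<2\kappa-1$. Then (10) holds, and $f_n\to f$ in $L^1$, for every $a\in(-1,0)$, and also for $a=0$ if $\delta>0$. For $b>2\kappa-1$, (10) fails.*

*(ii) If $\delta>0$, $a=0$ and $-1<b<2\kappa-1$, then $e_n=O(n^{-\beta})$ for every $\beta<\min\{\delta,2\kappa-1-b\}$.*

*(iii) If in addition (U) holds, then $e_n$ is not $O(n^{-\beta})$ for any $\beta>\delta$.*

**Proof.** (i) If $\delta=0$, then $V=4B(1-B)$ with $B\sim beta(m_1,m_2)$. So $f(v)\le Cv^{\kappa-1}(1-v)^{-1/2}$, which gives (10) for $a<0$. If $\delta>0$, choose $\sigma<\kappa$ with $\gamma:=2\sigma-1-b>0$. For $a\le0$, Theorem 3.4 gives
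$$\int_0^1f^2/w_{a,b}\le\int_{-\infty}^0e^{\gamma u}W^2du<\infty .$$
If $b>2\kappa-1$, then (10) and the Cauchy–Schwarz inequality would give $\int_0^{1/2}v^{-\kappa}f<\infty$, contrary to Lemma 3.2.

(ii) We use a consequence of the differentiation and Rodrigues formulas for Jacobi polynomials ([15], Chapter IV). For $g=\sum g_kJ_k$ in $C^l[0,1]$,
$$\sum_{k\ge l}k^{2l}g_k^2\asymp\int_0^1(g^{(l)})^2\,w_{l,b+l}. \tag{11}$$
Take $\beta>0$, choose $\sigma$ so that $\gamma>\beta$, and let $Z$ be given by Corollary 3.5 with $q=2$ and $h=1/n$. The error $e_n$ is the distance in $L^2(v^bdv)$ from $g=v^{\sigma-1-b}W(\log v)$ to the polynomials of degree at most $n$. The function $g^*=v^{\sigma-1-b}Z(\log v)$ is smooth on $[0,1]$. By (11), with norms in $L^2(v^bdv)$,
$$e_n\le\|g-g^*\|+Cn^{-l}\|v^{l/2}(g^*)^{(l)}\|,\qquad n\ge l.$$
After the substitution $v=e^u$, this is at most a constant times the left side of (8).

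(iii) Suppose that $e_n=O(n^{-\beta})$ with $\beta>0$. Grouping the expansion of $g$ in dyadic blocks gives $g=\sum_iD_i$, where $D_i$ has degree at most $2^{i+1}$ and norm $O(2^{-i\beta})$. By (11), its $l$-th derivative has $L^2$ norm $O(2^{i(l-\beta)})$ on compact subsets of $(0,1)$, for every $l$.

Since $u_0<0$, we may take $\chi$ in Proposition 3.6 with support in $(-\infty,0)$. Then $\chi W=\sum_i\chi(u)e^{(1+b-\sigma)u}D_i(e^u)$. For $l>\beta$, the $L^2$ norm of $\widehat{\chi W}$ on $|\tau|\ge T$ is at most
$$C\sum_i\min\{2^{-i\beta},T^{-l}2^{i(l-\beta)}\}\le CT^{-\beta}.$$
Hence $\beta\le\delta$. □

**Remark 4.2** If $a=0$ and $b\ge-1/2$, then $\sup_x|F(x)-\int_0^xf_n|\le Cn^{-1/2}e_n$. Indeed, $f-f_n$ annihilates the polynomials of degree at most $n$. With $v=\sin^2(t/2)$ we have $v^bdv\le dt$, and the $n$-th cosine sum of the indicator of an interval has $L^2(dt)$ error $O(n^{-1/2})$. The Cauchy–Schwarz inequality gives the claim.

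## 5 Convergence of the approximations: maximum entropy method

Let $H(f)=-\int f\log f$, which is finite by Theorem 3.4. The maximum entropy estimate $g_n$ exists, has the same first $n$ moments as $f$, and is the exponential of a polynomial of degree at most $n$ ([10], Section 5). Hence
$$d_n:=H(g_n)-H(f)=\int_0^1f\log(f/g_n),$$
and $\|f-g_n\|_1\le\sqrt{2d_n}$ by Pinsker's inequality. Since $f\in L^q$ for some $q>1$, every sufficiently large $L$ satisfies
$$\int_{\{f>n^L\}}f\log f=O(n^{-2}). \tag{12}$$

**Theorem 5.1**

*(i) For every $\beta<\min\{2,2\kappa,\delta+\frac12\}$, $d_n=O(n^{-\beta})$. In particular $g_n\to f$ in $L^1$.*

*(ii) If $m_1>0$, $\kappa<1$ and $\beta>2\kappa$, then $d_n>n^{-\beta}$ for all large $n$.*

*Consequently $d_n=n^{-2\kappa+o(1)}$ whenever $m_1>0$ and $2\kappa\le\delta+\frac12$.*

**Proof.** *Step 1: smoothing.* Let $\beta>0$ be as in (i), and choose $\sigma$ with $\beta<2\sigma<\min\{2,2\kappa\}$. For $0<t<\pi$ put $v=\sin^2(t/2)$ and $u=\log v$. In the variable $t$ the density is
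$$\tilde f(t)=f(v)\sqrt{v(1-v)}=e^{\sigma u}W(u)u'(t).$$
Take $Z$ from Corollary 3.5 with $q=1$, $\gamma=2\sigma$ and $l=2$. Put $U=e^{\sigma u}Z$ and $z(t)=U(u)u'(t)$, and extend $\tilde f$ and $z$ to even $2\pi$-periodic functions. Since $u'^2=e^{-u}-1$ and $u''=-e^{-u}/2$, on $(0,\pi)$ we have
$$z''=\big[(e^{-u}-1)U''-\tfrac32e^{-u}U'+\tfrac12e^{-u}U\big]u'.$$
By (8), $\|\tilde f-z\|_1\le Ch^\beta$ and $\int_0^\pi|z''|\le Ch^{\beta-2}$. As $z$ vanishes near $0$, the last integral also controls the jump of $z'$ at $\pi$. So $z'$ has variation $O(h^{\beta-2})$ over a period.

Let $\eta_h$ be the probability density on the circle proportional to $(h^2+\sin^2(t/2))^{-2}$. It is even, has second moment $O(h^2)$, and lies between $C^{-1}h^3$ and $C/h$. Therefore $\|z-z*\eta_h\|_1\le Ch^\beta$, and the same bound holds for $\tilde f$. Define
$$f^h(v)=\frac{(\tilde f*\eta_h)(t)}{\sqrt{v(1-v)+h^2}}.$$
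Since $1-x/\sqrt{x^2+h^2}\le(h/x)^\beta$ for $x>0$,
$$\|f-f^h\|_1\le Ch^\beta+h^\beta\,\mathsf E\big[(V(1-V))^{-\beta/2}\big].$$
The expectation is finite. Near $0$ this follows from Lemma 3.2. Near $1$ it follows from Hölder's inequality and Theorem 3.4, with $\beta/2<1-1/q<\min\{1,\delta+\frac12\}$.

*Step 2: proof of (i).* For real $t$ and $|y|\le1$,
$$|\sin^2(t+iy)-\sin^2t|\le C|y|(|\sin t|+|y|).$$
So there is $\rho>0$ such that, for $|y|\le\rho h$, replacing $t$ by $t+iy$ changes both $\eta_h(t)$ and $h^2+\frac14\sin^2t$ by at most half their values. By positivity the same is true of $\tilde f*\eta_h$. Thus $\log f^h$ is an even periodic function of $t$, holomorphic and $O(\log(1/h))$ in the strip $|\operatorname{Im}t|\le\rho h$.

Take $h=(\log n)^2/n$. The $n$-th Fourier sum of $\log f^h$ is a polynomial $Q$ in $v$ of degree at most $n$. Its uniform error is at most $Ch^{-1}\log(1/h)e^{-\rho nh}=O(n^{-2})$. Hence
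$$\|f-e^Q\|_1\le Ch^\beta,\qquad |Q|\le C\log n .$$

We now compare $g_n$ with $e^Q$, as in [2]. Put $D(x,y)=x\log(x/y)-x+y$, so that $0\le D(x,y)\le|x-y|(1+\log_+(x/y))$. The matching of moments gives
$$\int D(f,e^Q)=d_n+\int D(g_n,e^Q)\ge d_n .$$
Split the first integral at $f=n^L$, with $L$ large. By (12), $d_n\le Ch^\beta\log n+Cn^{-2}$. This proves (i), because $\beta$ ranges over an open interval.

*Step 3: proof of (ii).* Suppose that $d_n\le n^{-\beta}$ along a subsequence, and now put $Q=\log g_n$. We combine $e^x-1-x\ge(|x|-1)_+$, applied to $x=Q-\log f$, with Lemma 3.2 and (12). This gives
$$\int_0^{v_1}v^{\kappa-1}\big(|Q|-L\log n-1\big)_+dv\le C(d_n+n^{-2})\le Cn^{-2\kappa}. \tag{13}$$
The function $R(v)=\sin^2(nt/2)/(n^2\sin^2(t/2))$ is a polynomial in $v$ of degree $n-1$. It satisfies $R(0)=1$ and $0\le R\le2/(1+n^2v)$ on $[0,1]$.

Let $B_n=\max_{[0,v_1]}|QR|$. By Markov's inequality for polynomials, $|QR|\ge B_n/2$ on a subinterval of length $v_1/(16n^2)$. There $|Q|\ge B_n(1+n^2v)/4$. Since $v^{\kappa-1}(1+n^2v)\ge n^{2-2\kappa}$, (13) forces $B_n=O(\log n)$.

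Choose $\gamma>0$ with $(2+2\gamma)\kappa<\beta$, and put $v'=n^{-2-\gamma}$ and $v''=n^{-2-2\gamma}$. Markov's inequality for $QR$ and for $R$ gives $Q=Q(0)+o(1)$ on $[0,v']$. So the distribution function $G_n$ of $g_n$ satisfies $G_n(v'')/G_n(v')\sim n^{-\gamma}$. Also
$$\sup\big(\sqrt F-\sqrt{G_n}\big)^2\le\int(\sqrt f-\sqrt{g_n})^2\le d_n=o(F(v'')),$$
whence $F(v'')/F(v')\sim n^{-\gamma}$. But Lemma 3.2 gives, for every $0<\sigma<\kappa$,
$$F(v'')/F(v')\ge C^{-1}n^{-(2+2\gamma)\kappa+(2+\gamma)\sigma}.$$
As $\sigma\uparrow\kappa$ the exponent tends to $-\gamma\kappa>-\gamma$, a contradiction.

The last statement follows because $2\kappa\le\delta+\frac12$ implies $\kappa\le\frac12$. □

## 6 Convergence of the approximations: gamma mixtures

A *Lindsay mixture of order $p$* is the law of a product $\Theta G$ whose first $2p$ moments are those of $V$. Here $G$ is a gamma variable with mean $1$ and variance $\lambda_p>0$, and $\Theta$ is independent of $G$ and takes at most $p$ values. We denote its distribution function by $F_p$. The construction is described in [13] and in [10], Section 6. We use only the properties just listed, so the results hold along any sequence of orders for which such mixtures exist.

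The matching of moments forces the components to be narrow. To quantify this, we apply the argument of Chapman and Robbins [4] to a Chebyshev polynomial. The lemma holds for any random variable $V$ with values in $[0,1]$.

**Lemma 6.1** *For $0<\varepsilon\le1/5$,*
$$\frac{9\varepsilon^2}{\lambda_p}\ge p\sqrt\varepsilon+\log\mathsf P(V\ge1-\varepsilon)-\log4. \tag{14}$$

**Proof.** Put $t=1+3\varepsilon$ and $r=1/\lambda_p$. The likelihood ratio of $tG$ with respect to $G$ is $\ell(x)=t^{-r}e^{rx(1-1/t)}$, and
$$\mathsf E\,\ell(G)^2=(1-9\varepsilon^2)^{-r}\le e^{18r\varepsilon^2}.$$
For any polynomial $Q$ of degree at most $p$, the matching of moments gives
$$\mathsf E\,Q(tV)=\mathsf E[Q(\Theta G)\ell(G)]\le\big(\mathsf E\,Q(V)^2\big)^{1/2}e^{9r\varepsilon^2}.$$
Take $Q(x)=1+T_p(2x-1)$, where $T_p$ is the Chebyshev polynomial. Then $Q\ge0$ on $[0,\infty)$ and $Q\le2$ on $[0,1]$. If $V\ge1-\varepsilon$, then $tV\ge1+\varepsilon$, so that
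$$Q(tV)\ge\tfrac12(1+2\sqrt\varepsilon)^p\ge\tfrac12e^{p\sqrt\varepsilon}.$$
Taking logarithms gives (14). □

Write $\alpha_-(\varepsilon)=\alpha([-1,-1+\varepsilon])$ and $\alpha_+(\varepsilon)=\alpha([1-\varepsilon,1])$. Both are positive.

**Lemma 6.2** *For $0<\varepsilon\le1/5$, with $\alpha_\pm=\alpha_\pm(\varepsilon)$,*
$$\mathsf P(V\ge1-5\varepsilon)\ge C^{-1}\varepsilon^{c+1}\alpha_+\alpha_-(\alpha_++\alpha_-).$$

**Proof.** Let $B_1$ be the mass that $P_\alpha$ gives to the two end intervals, and let $B_2$ be the share of it in the right one. Put $\bar\alpha=c-\alpha_+-\alpha_-$. Then $B_1\sim beta(\alpha_++\alpha_-,\bar\alpha)$ and $B_2\sim beta(\alpha_+,\alpha_-)$ are independent, with $B_1=1$ if $\bar\alpha=0$.

From $V=\frac12\iint(x-y)^2P_\alpha(dx)P_\alpha(dy)$ we get
$$V\ge4B_1^2B_2(1-B_2)(1-\varepsilon)^2 .$$
This is at least $1-5\varepsilon$ when $B_1\ge1-\varepsilon$ and $|B_2-\frac12|\le\varepsilon/2$. For $x,y\in(0,c]$ we have $\Gamma(x+y)/(\Gamma(x)\Gamma(y))\ge C^{-1}xy$. So these two events have probabilities at least $C^{-1}(\alpha_++\alpha_-)\varepsilon^{\bar\alpha}$ and $C^{-1}\alpha_+\alpha_-\varepsilon$, respectively. □

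**Theorem 6.3** *Suppose that*
$$\varepsilon\log\alpha_\pm(\varepsilon)\to0\quad\text{as }\varepsilon\downarrow0. \tag{15}$$
*Then $p^2\lambda_p\to0$, and*
$$\sup_{B\in\mathcal B(\mathbb R)}|\mathsf P(\Theta G\in B)-\mathsf P(V\in B)|\to1,\qquad \liminf_{p\to\infty}\,p\sup_v|F_p(v)-F(v)|\ge\frac12 .$$
*If $\alpha_\pm(\varepsilon)$ are bounded below by a power of $\varepsilon$ for small $\varepsilon$, then $\lambda_p=O(p^{-4}\log^3p)$. If (15) holds and $\delta>1/2$, then $\sup|F_p-F|$ has exact order $1/p$.*

**Proof.** By Lemma 6.2 and (15), $\log\mathsf P(V\ge1-\varepsilon)=o(1/\varepsilon)$. Taking $\varepsilon=\eta p^{-2/3}$ in (14) gives $\limsup p^2\lambda_p\le9\eta^{3/2}$ for every $\eta>0$. Under the power bound, take instead $\varepsilon=(K\log p/p)^2$ with $K$ large. This gives the stated rate.

Choose $\eta_p$ with $\sqrt{\lambda_p}=o(\eta_p)$ and $\eta_p=o(1/p)$. Let $E_p$ be the union of the intervals $\{x:|x-\vartheta|\le\eta_p|\vartheta|\}$, as $\vartheta$ runs over the values of $\Theta$. By Chebyshev's inequality,
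$$\mathsf P(\Theta G\in E_p)\ge1-\lambda_p/\eta_p^2\to1.$$
For large $p$, only intervals with $|\vartheta|\le2$ meet $[0,1]$. So $E_p\cap[0,1]$ has length at most $4p\eta_p\to0$, and $\mathsf P(V\in E_p)\to0$. This proves the first limit. Since $E_p$ is a union of at most $p$ disjoint intervals, the difference of these two probabilities is at most $2p\sup|F_p-F|$. This proves the second.

For the upper bound we use the Chebyshev–Markov–Stieltjes inequality ([1], Chapter 2; [12]). As $F_p$ and $F$ share $2p$ moments, $|F_p(v)-F(v)|\le\mathsf E\,Q(V)^2$ for every polynomial $Q$ of degree at most $p$ with $Q(v)=1$. By monotonicity it is enough to consider $v=\sin^2(t/2)\in[0,1]$.

If $\delta>1/2$, Theorem 3.4 with $\sigma=1/2$ shows that the function $\tilde f$ of Section 5 is bounded. Take $Q=K(t,\cdot)/K(t,t)$, where $K(t,t')=1+2\sum_{j=1}^p\cos jt\cos jt'$. Then
$$\mathsf E\,Q(V)^2\le\frac{\pi\|\tilde f\|_\infty}{K(t,t)},\qquad K(t,t)=p+\frac12+\frac{\sin(2p+1)t}{2\sin t}\ge\frac p2 .\qquad\square$$

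## 7 Examples and comparisons

The first two examples are those of [10], rescaled to $[-1,1]$. The numerical errors are quoted from that paper.

**Example 7.1** Let $\alpha$ be the arcsine law, so that $c=\kappa=\delta=1$. Theorem 4.1 justifies the choice $a=b=0$ without any knowledge of $f$. Condition (15) holds, so Lindsay's mixtures become singular. This accounts for the well-separated modes observed in [10]. The uniform error reported for $p=6$ is $0.099$, while the asymptotic lower bound $1/(2p)$ equals $0.083$.

**Example 7.2** Let $\alpha$ be the average of the arcsine law and a unit mass at $-1$, so that $\kappa=\delta=1/2$. With $a=0$, condition (10) holds for $b<0$, which includes the value $b=-1/2$ used in [10]. Theorem 5.1 gives $H(g_n)-H(f)=n^{-1+o(1)}$, which quantifies the slow convergence noticed there. The uniform error of the mixture with $p=3$ is $0.178$, while $1/(2p)=0.167$.

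**Example 7.3** Let the prior parameter be atomless with mass $c_0$ and satisfy (15). Observe $N\ge3$ distinct points of $(-1,1)$. The posterior parameter has $\kappa=c_0+N-1$ and $\delta=c_0+N-2$. It satisfies (U), with $r_0$ equal to the sample range.

For $a=b=0$, the supremum of the exponents $\beta$ with $e_n=O(n^{-\beta})$ is exactly $c_0+N-2$. By Remark 4.2, the error of the distribution function is $O(n^{-\beta})$ for every $\beta<c_0+N-3/2$. Each new distinct observation thus gains one power of $n$ for the polynomial method. For every such $N$, Lindsay's mixtures have uniform error of exact order $1/p$, and their total variation error tends to one.

## 8 Concluding remarks

For non-degenerate parameters with bounded support, the hypotheses of the first two procedures no longer need to be assumed. The entropy is always finite, and a valid Jacobi weight can be read from the total mass and the heaviest atom of $\alpha$. Under (15), Lindsay's mixtures approximate the distribution function but not the density. That condition holds whenever each end of the support carries an atom or has a density vanishing at most like a power.

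We have not shown that (15) is necessary. The exponent in Theorem 5.1(i) is proved optimal only when $m_1>0$ and $2\kappa\le\delta+1/2$. Nothing is claimed for unbounded support, where the obstruction of Lemma 6.1 is absent and where [10] reports good numerical results for gamma mixtures.

## References

[1] N.I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis,* Oliver & Boyd, 1965.

[2] A.R. Barron and C.-H. Sheu, Approximation of density functions by sequences of exponential families, *Ann. Statist.,* **19** (1991), 1347–1369.

[3] J.M. Borwein and A.S. Lewis, Convergence of best entropy estimates, *SIAM J. Optimization,* **1** (1991), 191–205.

[4] D.G. Chapman and H. Robbins, Minimum variance estimation without regularity assumptions, *Ann. Math. Statist.,* **22** (1951), 581–586.

[5] D.M. Cifarelli and E. Melilli, Some new results for Dirichlet priors, *Ann. Statist.,* **28** (2000), 1390–1413.

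[6] D.M. Cifarelli and E. Regazzini, Distribution functions of means of a Dirichlet process, *Ann. Statist.,* **18** (1990), 429–442. (Correction: **22** (1994), 1633–1634.)

[7] Z. Ditzian and V. Totik, *Moduli of Smoothness,* Springer, New York, 1987.

[8] E. Dolera and S. Favaro, On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas, arXiv:2608.10215 (2026).

[9] I. Epifani, A. Guglielmi and E. Melilli, A stochastic equation for the law of the random Dirichlet variance, *Statist. Probab. Lett.,* **76** (2006), 495–502.

[10] I. Epifani, A. Guglielmi and E. Melilli, Moment-based approximations for the law of functionals of Dirichlet processes, *Appl. Math. Sci.,* **3** (2009), 979–1004.

[11] A. Lijoi and E. Regazzini, Means of a Dirichlet process and multiple hypergeometric functions, *Ann. Probab.,* **32** (2004), 1469–1495.

[12] B.G. Lindsay and P. Basak, Moments determine the tail of a distribution (but not much else), *Amer. Statist.,* **54** (2000), 248–251.

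[13] B.G. Lindsay, R.S. Pilla and P. Basak, Moment-based approximations of distributions using mixtures: Theory and applications, *Ann. Inst. Statist. Math.,* **52** (2000), 215–230.

[14] E. Regazzini, A. Guglielmi and G. Di Nunno, Theory and numerical analysis for exact distributions of functionals of a Dirichlet process, *Ann. Statist.,* **30** (2002), 1376–1411.

[15] G. Szegő, *Orthogonal Polynomials,* Third Edition, AMS, Providence, 1967.

[16] L. Zhang, J. Huang, J. Wang and S.-M. Fei, Probability density functions of quantum mechanical observable uncertainties, arXiv:2205.03193 (2022).
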